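# Regular Ergodic Point Processes Keep a Finite-Dimensional State under Variable Thinning If and Only If They Are Rational

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which point processes keep a finite-dimensional state when they are subsampled. We consider stationary ergodic processes with finitely many event types and continuous correlation functions of at most factorial growth. Events are retained independently, with a probability that may depend on time and type. We prove that the retained history can be compressed continuously into a fixed number of coordinates, with no loss for prediction, if and only if the process is a rational arrival process. The same holds for sampling each type on its own sub-intervals. Thus, whenever a nonlinear network with a fixed-size state filters such data exactly, a normalized linear recursion does so too. Thinning at a single constant rate preserves a finite state for strictly more processes. It does not do so for the exponential Hawkes process: started empty and observed long enough, this process needs one coordinate before thinning and $n$ coordinates for $n$ retained events afterwards.

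## 1 Introduction

Scalable models of event sequences usually rely on a *state*: a vector of fixed size that carries everything the past says about the future. The exponential Hawkes process has a scalar state, and recurrent neural point processes [9, 18] learn one. A state that can be updated event by event gives the likelihood in one pass through the data.

Subsampling is a second route to scalability. Li and Ke [15] compared *sub-interval sampling*, which reads selected time windows, with *thinning*, which keeps each event independently. They argued that thinning preserves the structure of the intensity, so that one can fit the original model to the retained events and transform the parameters back. They also asked how broad a class of models allows this.

The difficulty is that discarded events still affect the future. A predictor must average over them, and the resulting posterior need not have a finite description. One way around this is well known. A process driven by a finite hidden Markov chain can be filtered by a linear recursion, whichever events are discarded, and so can the more general *rational arrival processes* [1]. One might hope that nonlinear states, such as those of neural networks, handle many more processes. We prove that, among regular ergodic processes, they handle no others once the sampling rate may vary.

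Our results are as follows.

- **A classification.** A regular stationary ergodic process has a continuous finite-dimensional state under time- and type-dependent thinning if and only if it is rational. The same is true for type-dependent sub-interval sampling (Theorem 4.1). No parametric form is assumed, and the state need not be smooth or recursive.
- **A comparison of sampling methods.** Within this class of processes, constant-rate thinning preserves a finite state for strictly more processes than sub-interval sampling does (Corollary 5.1). This makes precise one advantage suggested in [15].
- **Hawkes processes.** No non-Poisson stationary linear Hawkes process with bounded continuous kernels passes the test of Theorem 4.1 (Corollary 4.2). The univariate exponential Hawkes process loses its finite state even under constant-rate thinning, at every rate in $(0,1)$ (Theorem 5.2).

All results concern exact prediction. The proofs are in the supplementary material at the end.

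## 2 Point Processes

Let $N$ be a stationary point process on $\mathbb R\times\{1,\dots,d\}$. Each event has a time and a type, no two events are simultaneous, and each type has a positive rate. A *configuration* $\xi$ is a finite set of events with distinct times. The measure $d\xi$ sums over the number of events and their types, and integrates over their ordered times. The *correlation function* $\rho$, or factorial moment density, is defined by
$$\mathbb E\sum_{\xi\subset N}F(\xi)=\int F(\xi)\rho(\xi)\,d\xi,\qquad \rho(\emptyset)=1 .$$

**Definition 2.1** (Regular process). *$N$ is regular if $\rho$ exists, is continuous in the ordered times $t_1<\dots<t_n$ for each sequence of types, and satisfies $\rho(\xi)\le |\xi|!\,C^{|\xi|}$ for some constant $C$.*

Let $\nu_\xi$ be the reduced Palm measure at $\xi$, scaled to have mass $\rho(\xi)$ [7]. It describes the remaining events, given events at $\xi$, and its correlation function is $\rho(\xi\cup\cdot)$. For a regular process, local counts under $\nu_\xi$ have an exponential moment, so this function determines $\nu_\xi$. Taking weak limits extends $\nu_\xi$ from almost every $\xi$ to every $\xi$. We always use this continuous version.

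**Definition 2.2** (Rational process). *$N$ is rational if there are real $r\times r$ matrices $Q,B_1,\dots,B_d$, a row vector $\ell$ and a column vector $\sigma_*$, with $\ell Q=0$, $Q\sigma_*=0$ and $\ell\sigma_*=1$, such that*
$$\rho(\xi)=\ell\, B_{i_n}e^{(t_n-t_{n-1})Q}B_{i_{n-1}}\cdots e^{(t_2-t_1)Q}B_{i_1}\sigma_* \tag{1}$$
*for every $\xi=\{(t_k,i_k)\}$ with $t_1<\dots<t_n$. The least such $r$ is the rank.*

These are the stationary rational arrival processes of [1], with types added. Stationary Poisson processes have rank one. Markov-modulated Poisson processes and Markovian arrival processes [20] are further examples.

## 3 Subsampled Point Processes

We place the present at time $0$. A *retention function* $p(t,i)\in[0,1]$ is a step function of $t<0$ with bounded support, given together with its breakpoints. Each past event $x$ is retained independently with probability $p(x)$. The pair $(p,\xi)$, where $\xi$ is the retained configuration, is the *record*.

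**Definition 3.1** (Sampling schemes).

- *In uniform thinning, $p$ equals one fixed constant in $(0,1)$ on a window $[-T,0)$, for all types, and vanishes elsewhere.*
- *In variable thinning, $p$ takes arbitrary values in $(0,1)$ on such a window and vanishes elsewhere.*
- *In sub-interval sampling, each $p(\cdot,i)$ is the indicator of a finite union of intervals.*

**The predictive law.** Put $W_p=\prod_{y\in N}(1-p(y))$, with $p=0$ in the future. A record is *admissible* if $p>0$ on $\xi$ and $\nu_\xi(W_p)>0$. By Campbell's formula, the conditional law of the future $N_+=N|_{(0,\infty)}$ given an admissible record is
$$\pi_{p,\xi}(F)=\frac{\nu_\xi\big(F(N_+)W_p\big)}{\nu_\xi(W_p)} .$$

A record is a time-ordered list of events and breakpoints. Its *pattern* is what remains when the numerical times are erased, along with the retention levels in the case of variable thinning. The records with a given pattern form a subset of a Euclidean space.

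**Definition 3.2** (State). *$N$ has a $D$-dimensional state under a sampling scheme if, for every pattern, there is a continuous map $S$ from the admissible records with that pattern to $\mathbb R^D$ such that records with the same value of $S$ have the same predictive law.*

This is a weak requirement. The map $S$ may inspect the whole record and may be chosen separately for each pattern. The read-out from $S$ to the prediction is unrestricted. Only $D$ must be independent of the pattern.

In particular, take a recurrent network with continuous updates that outputs the exact intensity of the retained events on every admissible record. Its hidden vector determines the intensity along every continuation, and hence the law of the thinned future. Thinning at a positive rate is injective on laws, so the hidden vector is a state.

The next lemma is the standard filter for rational processes.

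**Lemma 3.3** (Linear filter). *Let $N$ be regular and rational of rank $r$. Starting from $\sigma_*$ before the support of $p$, solve*
$$\dot\sigma(t)=\Big(Q-\sum_i p(t,i)B_i\Big)\sigma(t), \tag{2}$$
*and replace $\sigma$ by $B_i\sigma$ at each retained event of type $i$. The likelihood of the record is $\ell\sigma(0)\prod_{x\in\xi}p(x)$. Under each of the three schemes, $\sigma(0)/\ell\sigma(0)$ is an $(r-1)$-dimensional state.*

## 4 Finite States under Variable Thinning and Sub-interval Sampling

Our main result is the converse of Lemma 3.3.

**Theorem 4.1** (Classification). *For a regular stationary ergodic point process with $d$ types, the following are equivalent:*

*(1) it has a finite-dimensional state under variable thinning;*

*(2) it has a finite-dimensional state under sub-interval sampling;*

*(3) it is rational.*

*A $D$-dimensional state in (1) or (2) implies that the rank is at most $(D+1)^{dD}$.*

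**Remark** (Why linearity appears). Changing the retention rate near time $t$ moves the predictive law in the direction of the law given one extra event at $t$. A $D$-dimensional state allows only $D$ independent directions, and this is a linear constraint. Together with stationarity, it makes the correlation functions exponential polynomials. Moving the retained events then bounds the linear span of the predictions from $n$ events, uniformly in $n$. Finally, ergodicity lets us add a remote event without changing the prediction on average. The spans for different $n$ are therefore nested, and they must stabilize.

**Example** (Parameter estimation for rational models). Thinning at a constant rate $p$ multiplies $\rho(\xi)$ by $p^{|\xi|}$. It therefore acts on the parameters by the linear map $(Q,B_i)\mapsto(Q,pB_i)$. The procedure of [15] is thus correctly specified for rational models: fit the same model to the thinned data and divide each $B_i$ by $p$. For a general retention function, (2) gives the exact likelihood with one matrix exponential per entry of the record.

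**Corollary 4.2** (Hawkes processes). *Consider a stationary $d$-dimensional linear Hawkes process with positive baselines. Suppose its kernels are nonnegative, bounded, integrable and continuous on $(0,\infty)$, and their matrix of integrals has spectral radius below one. Unless all kernels vanish, it has no finite-dimensional state under variable thinning or sub-interval sampling.*

The next three examples test the statement of Theorem 4.1.

**Example** (The rank can be exponential in $D$). Let the $d$ types be independent two-state Markov-modulated Poisson processes, each with two distinct rates. The $d$ posterior probabilities form a state. The matrix $\rho(\xi\cup\zeta)$, indexed by past $\xi$ and future $\zeta$, is a tensor product of $d$ matrices of rank two. The rank of the process is therefore $2^d$.

**Example** (Ergodicity is needed). Take a Poisson process whose rate $\Lambda$ is uniform on $[1,2]$. Its predictive law depends only on $|\xi|$ and $\int p$. It is not rational, because the matrix $\rho(\xi\cup\zeta)=\mathbb E\Lambda^{|\xi|+|\zeta|}$ has infinite rank.

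**Example** (Dependence on type is needed when $d>1$). Take unit-rate Poisson times and an independent uniform phase $\vartheta\in\mathbb R/\mathbb Z$. Give the event at $t$ type 1 or 2 according to the half-circle containing $t+\vartheta$. This process is regular and ergodic. If $p$ ignores types, the posterior of $\vartheta$ is uniform on an arc, so two coordinates form a state. The pair correlation is a triangular wave. It is not analytic, so the process is not rational.

## 5 Finite States under Uniform Thinning

Theorem 4.1 allows a direct comparison of the two methods studied in [15].

**Corollary 5.1** (Comparison). *Among regular stationary ergodic processes, those with a finite-dimensional state under sub-interval sampling form a proper subset of those with a finite-dimensional state under uniform thinning.*

A renewal process witnesses the difference. The exponential Hawkes process does not. To keep the unobserved remote past out of the argument, we now start the process empty at time $0$ and thin it on $[0,T]$. Its intensity is $\mu+Y_{t-}$, where
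$$Y_t=\alpha\sum_{t_k\le t}e^{-\beta(t-t_k)} .$$
Without thinning, the single number $Y_T$ is a state.

**Theorem 5.2** (Thinned exponential Hawkes processes). *Fix $\mu,\alpha,\beta>0$, a retention rate $p\in(0,1)$ and $n\ge1$. There is a constant $K$, independent of $T$, with the following property. If two ordered lists $x,x'$ of $n$ retained times in $(0,T)$ give the same predictive law, then $\max_k|x_k-x_k'|\le K$.*

*Consequently, for all sufficiently large $T$, every continuous state for records with $n$ retained events has dimension at least $n$.*

**Remark.** The bound is attained by storing the record itself. The theorem also shows that the thinned process is not an exponential Hawkes process. The Hawkes example in [15] uses the identity $\mathbb E[Y_T\mid\text{record}]=Y_T^{\rm ret}/p$, where $Y_T^{\rm ret}$ sums over retained events. This fails already for the empty record, where the left side is positive and the right side is zero. The valid identity conditions the other way: $\mathbb E[Y_T^{\rm ret}\mid N]=pY_T$.

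## 6 Related Work

**Thinning and missing events.** Our question comes from [15]. Martinez Herrera and Cheysson [17] use the spectrum of a thinned process for cross-validation, which avoids its conditional intensity. Missing events have also been imputed by Markov chain Monte Carlo [22] and by particle smoothing [19]. Baddeley, van Lieshout and Møller [3] showed that thinning can destroy the spatial Markov property.

**Rational processes.** The closest earlier result is due to Asmussen and Bladt [1]. They assume that the predictive laws under complete observation span a finite-dimensional *linear* space, and derive a matrix representation. Our Lemma S3 follows that idea. The new step is to derive finite linear dimension from an arbitrary continuous state. Such a step is unavailable in general realization theory, where finite nonlinear and finite linear dimension are different conditions [11].

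**Finite-dimensional filters.** The Pitman–Koopman–Darmois theorem characterizes the regular families with sufficient statistics of fixed size; see [4] for continuous statistics. Related necessary conditions for filters in discrete time appear in [21, 10]. For diffusions observed in white noise, Brockett [6] proposed a classification through Lie algebras, and [13] proved nonexistence for the cubic sensor. For counting observations, Boel and Beneš [5] found explicit filters for particular diffusion intensities. We know of no earlier classification of the kind in Theorem 4.1.

**Tools.** Using the Borsuk–Ulam theorem against continuous encoders is standard in nonlinear approximation [8]. The reduction of derivatives in Lemma S4 comes from the theory of D-finite functions [16].

## 7 Conclusion & Discussion

For regular ergodic processes, an exact finite state survives variable thinning or sub-interval sampling precisely when the process is rational. A nonlinear state can be exponentially smaller than a linear one, but it covers no additional process. Since Markovian arrival processes are weakly dense among marked point processes [2], rational models remain a flexible choice for learning from subsampled data.

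Two questions remain open. We have not classified the processes with a finite state under uniform thinning alone. Nor have we determined how the required dimension grows when a small prediction error is allowed.

# Supplementary Material

## A Notation and Proof of Lemma 3.3

Let $\mathcal E$ be the space of real functions of a future configuration $\zeta$. A *functional* is a finite linear combination of evaluations. A finite-dimensional subspace of $\mathcal E$ is the common kernel of the functionals that vanish on it. It is therefore closed under pointwise limits and integrals.

For a past configuration $\xi$ and an integrable function $h$ on the past, define $v_h(\xi)\in\mathcal E$ by
$$v_h(\xi)(\zeta)=\int\prod_{y\in\eta}\big(-h(y)\big)\,\rho(\xi\cup\eta\cup\zeta)\,d\eta , \tag{3}$$
and write $v=v_0$. Suppose $\|h\|_1<1/C$. With $k=|\xi|+|\zeta|$, the integral is absolutely bounded by $k!\,C^k(1-C\|h\|_1)^{-k-1}$. By dominated convergence, it is continuous in the ordered times of $\xi$ and $\zeta$. If $\|h\|_1+\|g\|_1<1/C$, expanding the product gives
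$$v_{h+g}(\xi)=\int\prod_{y\in\eta}\big(-g(y)\big)\,v_h(\xi\cup\eta)\,d\eta . \tag{4}$$

Expanding $W_h$ shows that $v_h(\xi)(\zeta)=\nu_{\xi\cup\zeta}(W_h)$ whenever (3) converges absolutely. In that case $\pi_{p,\xi}$ has correlation function $v_p(\xi)/v_p(\xi)(\emptyset)$.

Call $h$ *small* if $h\ge0$, $\sup h<1/(2d)$ and $\|h\|_1<1/C$. For small $h$, $W_h>0$ almost everywhere under $\nu_\xi$. So $\rho(\xi)>0$ implies $v_h(\xi)(\emptyset)>0$. If $\rho(\xi)=0$, then $\nu_\xi=0$ and all $v_h(\xi\cup\eta)$ vanish.

*Proof of Lemma 3.3.* On a bounded window, (1) gives $\rho(\xi)\le c^{|\xi|+1}$ for some $c$. Thus (3) converges absolutely for every retention function. After substituting (1), the integral over the events of $\eta$ in each gap of $\xi$ is the Peano–Baker series for (2). For $\zeta=\{(s_k,j_k)\}_{k\le m}$ we obtain
$$v_p(\xi)(\zeta)=\ell B_{j_m}e^{(s_m-s_{m-1})Q}\cdots B_{j_1}e^{s_1Q}\sigma(0),\qquad v_p(\xi)(\emptyset)=\ell\sigma(0).$$
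This gives the likelihood and shows that $\sigma(0)/\ell\sigma(0)$ determines the predictive law. That vector is continuous in the record and lies in an affine hyperplane of $\mathbb R^r$. $\square$

## B Proof of Theorem 4.1

By Lemma 3.3, statement (3) implies (1) and (2). From now on, suppose that $N$ has a $D$-dimensional state under one of the two schemes. We use the Borsuk–Ulam theorem: a continuous map from the sphere $\mathbb S^D\subset\mathbb R^{D+1}$ to $\mathbb R^D$ takes the same value at some pair $u,-u$.

**Lemma S1** (Antipodal records). *Let $u\mapsto(h_u,\xi_u)$ be continuous on $\mathbb S^D$, with the $L^1$ topology for $h_u$. Suppose that each $h_u$ is small, that the $\xi_u$ share one sequence of types, and that $\rho(\xi_u)>0$. Then $v_{h_u}(\xi_u)$ and $v_{h_{-u}}(\xi_{-u})$ are proportional for some $u$.*

*Proof.* We approximate the family by records with a single pattern. Fix $u_0$. Let $\varphi_u$ be the increasing bijection of $(-\infty,0]$ that sends the times of $\xi_{u_0}$ to those of $\xi_u$, is linear on the bounded gaps, and has slope one on the unbounded gap. Its slopes are bounded uniformly in $u$.

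For large $m$, partition $[-m,0]$ into intervals of length at most $1/m$, with no endpoint at a time of $\xi_{u_0}$. Call their images under $\varphi_u$ *cells*. For a cell $I$ and a type $j$, put
$$a(I,j)=\int_I\big(h_u(t,j)+m^{-2}\big)\,dt\in(0,|I|/d).$$
Define a retention function $p_{m,u}$ as follows.

- For variable thinning, use the level $a(I,j)/|I|$ for type $j$ on $I$.
- For sub-interval sampling, observe all types on each cell that contains an event of $\xi_u$. Split every other cell into $d$ equal parts, and observe type $j$ on an interval of length $a(I,j)$ centered in part $j$.

For fixed $m$, the records $(p_{m,u},\xi_u)$ have one pattern and depend continuously on $u$.

Let $m\to\infty$ and $u_m\to u$. The mesh tends to zero, the added mass is $O(1/m)$, and $h_{u_m}\to h_u$ in $L^1$. Hence $p_{m,u_m}\to h_u$ weakly as finite measures, and their product measures converge too. For fixed $|\eta|$, the function $\rho(\xi\cup\eta\cup\zeta)$ is bounded, and it is continuous except where times coincide. So each term of (3) converges. Since $\|p_{m,u_m}\|_1\to\|h_u\|_1<1/C$, the series is dominated, and
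$$v_{p_{m,u_m}}(\xi_{u_m})\to v_{h_u}(\xi_u)\quad\text{pointwise}. \tag{5}$$

By (5) and compactness, all these records are admissible for large $m$. Borsuk–Ulam, applied to $u\mapsto S(p_{m,u},\xi_u)$, gives a pair $\pm u_m$ with the same predictive law. The two corresponding vectors in $\mathcal E$ are proportional. Pass to a convergent subsequence of $(u_m)$ and apply (5). $\square$

**Lemma S2** (Inserting one event). *For small $h$ and any $\xi$, the vector $v_h(\xi)$ and the vectors $v_h(\xi\cup\{y\})$, over all past events $y$, span a space of dimension at most $D+1$.*

*Proof.* We may assume $\rho(\xi)>0$. Suppose that $v_h(\xi)$ and $v_h(\xi\cup\{y_j\})$, $0\le j\le D$, are independent. Let $\omega_*,\omega_0,\dots,\omega_D$ be functionals dual to them.

Let $I_j$ be an interval of length $\delta$ around the time of $y_j$, carrying the type of $y_j$. For $u\in\mathbb S^D$, put
$$h_u=h+c\sum_j(2+u_j)1_{I_j}.$$
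For a suitable fixed $c>0$ and all small $\delta$, these functions are small. By (4), uniformly in $u$,
$$\frac{\omega_j(v_{h_u}(\xi))}{\omega_*(v_{h_u}(\xi))}=-c\delta(2+u_j)+o(\delta).$$
For small $\delta$ these ratios distinguish every $u$ from $-u$, contradicting Lemma S1. $\square$

Let $V_k=\operatorname{span}\{v(\xi):|\xi|\le k\}$ and $V=\bigcup_kV_k$.

**Lemma S3** (Exponential form). *Each $V_k$ is finite-dimensional. There are linear maps $Q,B_i$ on $V$, with $QV_k\subset V_k$ and $B_iV_k\subset V_{k+1}$, such that for $t_1<\dots<t_n<0$,*
$$v(\xi)=e^{-t_nQ}B_{i_n}e^{(t_n-t_{n-1})Q}\cdots e^{(t_2-t_1)Q}B_{i_1}v(\emptyset). \tag{6}$$

*Proof.* For $s\ge0$ define $(\Theta_sf)(\zeta)=f(\zeta+s)$. Stationarity gives $\Theta_sv(\xi)=v(\xi-s)$.

The space $V_0$ is one-dimensional. Suppose that $V_k$ is finite-dimensional. On $V_k$, the maps $\Theta_s$ form a continuous semigroup with $\Theta_0=I$. Hence $\Theta_s=e^{sQ}$ there, and each $\Theta_s$ is invertible. We claim:

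$(*)$ If $|\xi_a|\le k$, $\sum_ac_av(\xi_a)=0$, and the past event $y$ is later than all the $\xi_a$, then $\sum_ac_av(\xi_a\cup\{y\})=0$.

To see this, choose a time $-s$ strictly between all the $\xi_a$ and $y$. Injectivity of $\Theta_s$ gives $\sum_ac_av(\xi_a+s)=0$. Evaluate this relation at $(\{y\}\cup\zeta)+s$.

Now fix $L>0$. Since $\Theta_LV_k=V_k$, there is a basis $v(\xi_a)$ of $V_k$ with every $\xi_a$ earlier than $-L$. By $(*)$, any $v(\xi\cup\{y\})$ with $|\xi|\le k$ and last event $y$ later than $-L$ is a combination of the $v(\xi_a\cup\{y\})$. By Lemma S2, all such vectors, together with $V_k$, span at most $(D+1)\dim V_k$ dimensions. Letting $L\to\infty$ shows that $V_{k+1}$ is finite-dimensional.

The generators on the spaces $V_k$ are consistent, and so define $Q$ on $V$. Put
$$B_iv(\xi)=\Theta_s^{-1}v\big((\xi-s)\cup\{(-s,i)\}\big).$$
The right side does not depend on $s>0$. By $(*)$, this extends to a linear map on $V$. Iterating it gives (6). $\square$

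It remains to show that $\dim V_k$ stays bounded. Put $R=(D+1)^D$ and fix $0<c_*<\min\{1/(2d),1/(dC)\}$. Let $\mathcal H$ be the convex set of finite sums $\sum_{l\ge1}c_le^{lt}$, with integer $l$, $c_l\ge0$ and $\sum c_l\le c_*$. Every $h\in\mathcal H^d$ is small.

In the next two lemmas, fix a type $i$ and an $h\in\mathcal H^d$ that vanishes on type $i$. When $d=1$, this means $h=0$. Identify $\Delta_n=\{x_1<\dots<x_n<0\}$ with the configurations of $n$ events of type $i$, and set
$$U_n=\operatorname{span}\{v_h(x):x\in\Delta_n\}.$$

**Lemma S4** (A bound independent of $n$). *$\dim U_n\le R$ for every $n$.*

*Proof.* We may assume that $n\ge1$ and that $\rho$ does not vanish identically on $\Delta_n$. By (6), $\rho$ is analytic there, and hence positive on a dense open set. Write
$$f(x,\varepsilon)=v_{\varepsilon h}(x)=\sum_{k\ge0}f_k(x)\varepsilon^k,\qquad 0\le\varepsilon\le1 .$$
At each $\zeta$, this series converges absolutely and uniformly in $x$.

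*Step 1: each $f_k$ is analytic.* Split the integral defining $f_k$ according to the types of the events of $\eta$ and the gaps of $x$ that contain them. Expand $h$ into exponentials and use (6). After translation by $x_1$, the events before $x_1$ contribute a factor $e^{lx_1}$ times a fixed vector of $V_k$. Their integral converges because $\{v(\eta):|\eta|\le k\}$ is bounded in $V_k$. Rescale each remaining gap to $[0,1]$. What remains is an integral, over a fixed compact set, of a jointly continuous function that is entire in $x$. This proves the claim.

We do not know yet that the sum $f$ is differentiable in $x$, so we differentiate it formally. Let $\mathcal O$ be the ring of real analytic functions on $\Delta_n$. Let $\mathbb K$ be the fraction field of the integral domain $\mathcal O[[\varepsilon]]$. The derivatives $\partial_j=\partial/\partial x_j$ act on $\mathbb K$. We regard $f$ as a vector over $\mathbb K$, indexed by $\zeta$.

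*Step 2: for each $j$, the vectors $f,\partial_jf,\dots,\partial_j^{D+1}f$ are dependent over $\mathbb K$.* Let $x^0,\dots,x^{D+1}$ differ only in coordinate $j$. By Lemma S2, every determinant
$$\det\big[f(x^a,\varepsilon)(\zeta_b)\big]_{0\le a,b\le D+1}$$
vanishes for $\varepsilon\in[0,1]$, and hence coefficient by coefficient. Differentiate $a$ times in $x_j^a$, for each $a$, and then set all the $x^a$ equal. This shows that all the relevant minors vanish.

*Step 3: the vectors $f,\partial_1f,\dots,\partial_nf$ have rank at most $D+1$ over $\mathbb K$.* Suppose not. Since $f(\emptyset)\ne0$, there are $\zeta_0,\dots,\zeta_D$ and $D+1$ coordinates of $x$ in which
$$g=\big(f(\zeta_b)/f(\emptyset)\big)_{0\le b\le D}$$
has a nonzero formal Jacobian determinant. Choose $x^*$ with $\rho(x^*)>0$ at which this determinant is $c\varepsilon^M+\cdots$, with $c\ne0$.

Let $\tilde g$ be the expansion of $g$ through order $\varepsilon^{2M+1}$. Near $x^*$, it is smooth with bounded first and second derivatives, and $g-\tilde g=O(\varepsilon^{2M+2})$ uniformly. For small $\varepsilon>0$, the least singular value of its Jacobian at $x^*$ is at least $c'\varepsilon^M$, with $c'>0$. Thus, for all unit vectors $u$ in the chosen coordinates,
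$$\big|g(x^*+\varepsilon^{M+1}u,\varepsilon)-g(x^*-\varepsilon^{M+1}u,\varepsilon)\big|\ge2c'\varepsilon^{2M+1}-O(\varepsilon^{2M+2})>0 .$$
This contradicts Lemma S1, applied with $h_u=\varepsilon h$.

*Step 4: all derivatives of $f$ span at most $R$ dimensions over $\mathbb K$.* By Step 3, there is a set $J$ of at most $D$ coordinates such that every $\partial_kf$ is a combination of $f$ and the $\partial_jf$ with $j\in J$. Differentiate these relations. Modulo derivatives of lower order, every derivative $\partial^\gamma f$ is then a combination of derivatives of the same order in the coordinates $J$ alone.

By Step 2, for each $j$ there is $m\le D+1$ such that $\partial_j^mf$ is a combination of lower derivatives in $x_j$. Differentiating this relation shows that $\partial^\gamma f$ reduces to lower order whenever some $\gamma_j>D$. By induction on the order, the vectors $\partial^\gamma f$ with $\gamma\in\{0,\dots,D\}^J$ span all derivatives.

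*Step 5: conclusion.* Consider $\det[f(x^a,\varepsilon)(\zeta_b)]_{0\le a,b\le R}$ for arbitrary $x^a\in\Delta_n$. Its coefficients in $\varepsilon$ are analytic on the connected set $\Delta_n^{R+1}$. By Step 4, all their derivatives vanish on the diagonal $x^0=\dots=x^R$. They therefore vanish identically. Setting $\varepsilon=1$ proves the lemma. $\square$

Ergodicity is used only in the next lemma.

**Lemma S5** (Adding a remote event). *$U_n\subset U_{n+1}$ for every $n$.*

*Proof.* Let $\varphi$ be continuous with compact support in $\Delta_n$. For large $L$, put
$$w=\int\varphi(x)v_h(x)\,dx,\qquad w_L=\frac1L\int_{-2L}^{-L}\!\int\varphi(x)\,v_h\big(x\cup\{(s,i)\}\big)\,dx\,ds .$$
By Lemma S4, $w_L\in U_{n+1}$.

Let $\chi$ be a continuous, compactly supported function of future configurations of a fixed size. Define
$$X=W_h\sum_{x\subset N}\varphi(x)\sum_{\zeta\subset N}\chi(\zeta).$$
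Regularity gives $X\in L^2$. Write $N_i$ for the events of type $i$. Since $h$ vanishes on type $i$ and in the future, Campbell's formula gives
$$\int\chi w\,d\zeta=\mathbb EX,\qquad \int\chi w_L\,d\zeta=\mathbb E\Big[X\,\frac{N_i([-2L,-L])}{L}\Big].$$

By the mean ergodic theorem, $N_i([-2L,-L])/L$ converges in $L^2$ to the rate $\lambda_i>0$. Hence $w_L\to\lambda_iw$ against every $\chi$. These pairings separate continuous functions of $\zeta$, so the finite-dimensional space $U_{n+1}$ is closed under such convergence. Thus $w\in U_{n+1}$. Letting $\varphi$ approach a point mass completes the proof. $\square$

*Completion of the proof of Theorem 4.1.* By Lemmas S4 and S5, $\bigcup_nU_n$ has dimension at most $R$. Define
$$\Psi(h_1,\dots,h_d)=v_h(\emptyset),\qquad h\in\mathcal H^d .$$
By (4), if all arguments but one are fixed, the values of $\Psi$ span at most $R$ dimensions. By (3), each evaluation of $\Psi$ is analytic along every closed segment in $\mathcal H^d$.

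We claim that varying the first $k$ arguments, with the others fixed, spans at most $R^k$ dimensions. Assume this for $k$. Write $\Psi(a,b)$, with $a\in\mathcal H^k$ and $b\in\mathcal H$, suppressing the fixed arguments. Choose $a_0$ to maximize
$$m=\dim\operatorname{span}\{\Psi(a_0,b):b\in\mathcal H\}\le R,$$
and choose $b_1,\dots,b_m$ that give a basis. The space $U$ spanned by all $\Psi(a,b_j)$ has dimension at most $mR^k$.

On a segment starting at $a_0$, the vectors $\Psi(a,b_j)$ remain independent near $a_0$. By maximality of $m$, they span every $\Psi(a,b)$ there, so $\Psi(a,b)\in U$. Apply any functional that vanishes on $U$. Analyticity then extends this inclusion to the whole segment. This proves the claim for $k+1$.

All values of $\Psi$ therefore lie in one space $U$ of dimension at most $R^d$. Let $\omega$ be a functional that vanishes on $U$. Take
$$h(t,j)=\sum_{k=1}^n\varepsilon_ke^{l_kt}1\{j=i_k\}$$
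with small $\varepsilon_k\ge0$. The coefficient of $\varepsilon_1\cdots\varepsilon_n$ in $\omega(\Psi(h))=0$ gives
$$\int_{(-\infty,0)^n}e^{\sum_kl_kt_k}\,\omega\big(v(\{(t_k,i_k)\}_{k\le n})\big)\,dt=0\qquad\text{for all integers }l_k\ge1 .$$
The function $\omega(v(\cdot))$ is bounded on this domain. Substituting $z_k=e^{t_k}$ and using the density of polynomials shows that it vanishes almost everywhere. By continuity, it vanishes at every configuration. Hence $V\subset U$, and $\dim V\le(D+1)^{dD}$.

Finally, take $\sigma_*=v(\emptyset)$ and $\ell f=f(\emptyset)$. Both are invariant under $\Theta_s$, so $Q\sigma_*=0$ and $\ell Q=0$. Also $\ell\sigma_*=1$. Applying $\ell$ to (6) and using stationarity gives (1). $\square$

## C Proofs of Corollaries 4.2 and 5.1

*Proof of Corollary 4.2.* The process is a stationary Poisson cluster process [12], and hence ergodic. We first check regularity.

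Let $\phi$ be the matrix of kernels and $\psi=\sum_{k\ge1}\phi^{*k}$. The entries of $\psi$ are bounded, integrable and continuous away from zero. By the cluster representation (see [14]), the factorial cumulant density at $n$ events is a sum over rooted trees. The given events are labeled vertices, and each unlabeled vertex has at least two children. The root contributes the mean rate of its type, and each edge contributes an entry of $\psi$. The times and types of unlabeled vertices are integrated out.

These trees have at most $2n-1$ vertices, so there are at most $n!\,c^n$ of them. For each unlabeled vertex, choose one child and use the length of that edge as the integration variable. The chosen edges give integrable factors. The other edges give bounded factors that are almost everywhere continuous. The cumulant density is therefore continuous at distinct times and bounded by $n!\,c_1^n$. Summing products of cumulants over set partitions shows that $\rho$ is continuous and that $\rho(\xi)\le n!\,(2c_1)^n$ for $|\xi|=n$.

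If the process were rational, (1) would give $\log\mathbb E(1+z)^{N(I)}=O(z)$ as $z\to\infty$, for every bounded window $I$. But if some kernel is nonzero, there is a window in which $N(I)$ is compound Poisson with a positive rate of jumps of size at least two. Then $\log\mathbb E(1+z)^{N(I)}\ge c_2z^2$ with $c_2>0$. The process is not rational, and Theorem 4.1 applies. $\square$

*Proof of Corollary 5.1.* The inclusion follows from Theorem 4.1 and Lemma 3.3.

For strictness, take a stationary renewal process whose gap density is continuous and supported in $[1,2]$. It is ergodic. Its correlation function is its rate times a product of values of the renewal density, which is bounded and continuous. So it is regular. It regenerates at each retained event. Under uniform thinning, the time since the last retained event is therefore a state, with $T$ used for the empty record. Its pair correlation vanishes for lags in $(0,1)$ but not identically, so it cannot have the form (1). $\square$

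## D Proof of Theorem 5.2

Put $q=1-p$. Under $\mathbb E_x$, let events be forced at $x_1,\dots,x_n$, and let further events occur at rate $\mu+Y_{t-}$. Both kinds contribute to $Y$. Let $H$ be the number of further events in $[0,T]$. Integrating the Hawkes likelihood over the discarded events shows that the posterior of $Y_T$ is proportional to
$$\Gamma_x(F)=\mathbb E_x\Big[q^H\,F(Y_T)\prod_{k=1}^n(\mu+Y_{x_k-})\Big].$$

The predictive probability of no event in $(T,T+s]$ is $e^{-\mu s}$ times the posterior Laplace transform at $(1-e^{-\beta s})/\beta$. So the predictive law determines the posterior. We will recover the retained times, up to a bounded error, from its exponential moments.

*Step 1: a change of measure.* The function $\Phi(z)=\beta z-1+qe^{-\alpha z}$ is strictly convex, tends to $+\infty$ at both ends, and has $\Phi(0)=-p<0$. It thus has simple roots $z_-<0<z_+$. Put
$$\kappa=-\Phi'(z_-)>0,\qquad \kappa'=\Phi'(z_+)>0 .$$
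The solution of $Z'=\Phi(Z)$ with $Z(0)=0$ decreases from $z_+$ at $-\infty$ to $z_-$ at $+\infty$. It approaches both limits exponentially fast.

For $\tau\in[0,T]$, put $z(t)=Z(t-\tau)$ and $w(t)=qe^{-\alpha z(t)}$. Since $z'-\beta z=w-1$, summing over all events gives
$$z(T)Y_T=\alpha\sum_jz(t_j)+\int_0^T(w-1)Y_t\,dt .$$
Let $\tilde{\mathbb E}_x$ refer to the same forced events, with further events occurring at rate $w(t)(\mu+Y_{t-})$. Comparing the two likelihoods yields
$$\Gamma_x\big(e^{-z(T)\,\cdot}\big)=e^{\mu\int_0^T(w-1)}\prod_ke^{-\alpha z(x_k)}\;\tilde{\mathbb E}_x\prod_k(\mu+Y_{x_k-}). \tag{7}$$
The function $w$ is bounded above and away from zero. In particular, the new process has moments of all orders on bounded intervals.

*Step 2: moment bounds.* Below, $c$ and $c'$ are positive constants that depend only on $n,\mu,\alpha,\beta,p$. Put
$$a(t)=\alpha w(t)-\beta=-\Phi'(z(t)),\qquad G(t)=e^{\kappa(t-\tau)_+}.$$
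The difference between $a(t)$ and $\kappa1_{t>\tau}-\kappa'1_{t\le\tau}$ has a finite $L^1$ norm that does not depend on $\tau$. Hence, within constant factors,
$$\exp\int_s^ta\;\asymp\;\frac{G(t)}{G(s)}\,e^{-\kappa'|[s,t]\cap(-\infty,\tau]|},\qquad s\le t. \tag{8}$$

Let $m_k(t)=\tilde{\mathbb E}_xY_t^k$ for $k\le n$. Between forced events,
$$m_k'=-k\beta m_k+w\,\tilde{\mathbb E}_x\big[(\mu+Y_t)\big((Y_t+\alpha)^k-Y_t^k\big)\big]\le k\,a\,m_k+c(1+m_{k-1}).$$
At a forced event, $m_k$ jumps by at most $c(1+m_{k-1})$. Suppose $m_{k-1}\le cG^{k-1}$, which holds for $k=1$. Variation of constants and (8) then give
$$m_k(t)\le c\,G(t)^k\int_0^t\frac{e^{-\kappa'|[s,t]\cap(-\infty,\tau]|}}{G(s)}\Big(ds+\sum_j\delta_{x_j}(ds)\Big)\le c'\,G(t)^k,$$
because the integral is at most $1/\kappa+1/\kappa'+n$. By induction and Hölder's inequality, the last expectation in (7) is at most $c\prod_kG(x_k)$.

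For the lower bound, let $Y^0\le Y$ be the contribution of the clusters started by baseline events. It is a sum of nonnegative terms over a Poisson process of clusters, so its joint cumulants are nonnegative. Hence
$$\tilde{\mathbb E}_x\prod_k(\mu+Y_{x_k-})\ge\prod_k\big(\mu+\tilde{\mathbb E}_xY^0_{x_k}\big),\qquad \tilde{\mathbb E}_xY_t^0=\alpha\mu\int_0^tw(s)\,e^{\int_s^ta}\,ds .$$
For $t\ge\tau+1$, restrict the integral to $[\tau,\tau+1]$ and use (8). For smaller $t$, use $G(t)\le e^\kappa$. In both cases, $\mu+\tilde{\mathbb E}_xY_t^0\ge cG(t)$.

Combining both bounds with (7), we obtain
$$\log\Gamma_x\big(e^{-z(T)\,\cdot}\big)=\mu\int_0^T(w-1)+\kappa\sum_k(x_k-\tau)_++O(1), \tag{9}$$
uniformly in $x$, $T$ and $\tau$. The first term on the right does not depend on $x$.

*Step 3: recovering the times.* Suppose that $x$ and $x'$ give the same predictive law. Then $\Gamma_x=b\,\Gamma_{x'}$ for some $b>0$. Taking $\tau=T$ in (9) shows that $\log b=O(1)$. Hence
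$$\sup_{0\le\tau\le T}\Big|\sum_k(x_k-\tau)_+-\sum_k(x_k'-\tau)_+\Big|=O(1).$$
The sum of the $m$ largest coordinates of $x$ equals
$$\min_{0\le\tau\le T}\Big\{m\tau+\sum_k(x_k-\tau)_+\Big\}.$$
These sums therefore differ by $O(1)$ between $x$ and $x'$. Subtracting consecutive sums gives $\max_k|x_k-x_k'|\le K$, for some $K>0$ independent of $T$.

For large $T$, the simplex $\{0<x_1<\dots<x_n<T\}$ contains a Euclidean sphere of dimension $n-1$ and radius $K\sqrt n$. Antipodal points on it differ by at least $2K$ in some coordinate, so they have different predictive laws. By Borsuk–Ulam, no continuous map to $\mathbb R^{n-1}$ separates all these pairs. Every continuous state therefore has dimension at least $n$. $\square$
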